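# Causal fairness with many groups: How much confounding explains away every disparity?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to assess a causal fairness finding is to increase the assumed strength $\Gamma$ of unobserved confounding until the bounds on the unfair effect contain zero. A sensitive attribute with $k$ values has $k(k-1)$ indirect effects, and one confounder must account for all of them. We ask how strong that confounder must be if each effect, taken alone, can be explained away at strength $\Gamma$. First, we determine the worst case up to absolute constants. It is $\Gamma$ for two groups, but for $k\ge8$ its excess over one has order $\sqrt k\,\Gamma(\Gamma-1)+k\Gamma^2(\Gamma-1)^2$. Second, we describe the joint identified set by a semidefinite program, up to a factor that does not depend on $k$. Optimizing over this set within a factor $3/2$ is NP-hard. Third, we obtain an audit from the singular values of the table of naïve effects. It can refute fairness when every sharp pairwise interval contains zero.

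## 1 Introduction

Causal fairness attributes a disparity in predictions to direct, indirect and spurious pathways (Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2022). Unobserved confounding makes this attribution uncertain. Schröder, Frauen & Feuerriegel (2024) therefore bound each effect under the generalized marginal sensitivity model (GMSM). In their Supplement B.2, they suggest reporting the smallest sensitivity parameter at which the bounds contain zero.

Their sensitivity model allows any discrete attribute, but their main theorem treats two groups, and their case study merges race into two categories. Audits often need more.

For example, crossing four racial groups with two genders and two age bands gives 16 groups and 240 indirect effects. Suppose all 240 intervals contain zero at $\Gamma=1.18$. Could a confounder of that strength make all indirect effects vanish? It need not, because each interval may rely on a different confounder. In Section 6 we give such a predictor for which the required strength is exactly $1.8$.

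**Our paper:** We study explaining away all indirect effects at once, and obtain three results.

1. We *determine the worst-case gap between pairwise and joint explanations*, up to absolute constants, in both $k$ and $\Gamma$ (Theorem 1). Very weak confounding must be amplified by a factor of order $\sqrt k$. Strong confounding must grow from $\Gamma$ to order $k\Gamma^4$.
2. We *describe the joint identified set* of a given predictor through Grothendieck's inequality (Theorem 2). Efficient optimization over it must lose a constant factor unless P = NP (Proposition 1).
3. We *derive a spectral condition for joint fairness*, with a finite-sample version (Theorem 3).

## 2 Related work

**Sensitivity of fairness:** Kilbertus et al. (2019) study counterfactual fairness in additive noise models. Schröder et al. (2024) is the closest work. We adopt their graph, effects and sensitivity model. We do not use their closed-form bounds: our benchmark is the exact range of each effect, so the gap we find applies to every valid one-at-a-time method.

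**Marginal sensitivity models:** In the model of Tan (2006), the sharp bounds for two treatment arms can be attained simultaneously (Dorn & Guo, 2023). Frauen et al. (2023) and Basit et al. (2023) allow more treatment levels and bound contrasts arm by arm. Qi & Xiong (2026) study when sharp bounds fail to compose in a constrained binary instrumental variable model.

**One confounder for several effects:** Fogarty & Small (2016) showed that requiring a common confounder across outcomes strengthens sensitivity analysis in matched studies; see also Bekerman et al. (2026). Zheng et al. (2021) and Kang et al. (2023) use latent factor assumptions to obtain joint regions smaller than the product of the marginal bounds. The qualitative benefit of a joint analysis is thus known.

**Techniques:** The GMSM resembles local differential privacy, and we borrow several ideas from that area. Randomized response dominates all private channels with two inputs (Kairouz et al., 2016). Random signs give private mean estimators (Duchi et al., 2018), and factorization norms govern private linear queries (Edmonds et al., 2020). Our majority decoder comes from random access codes (Ambainis et al., 2008). Our use of Grothendieck's inequality parallels its use for Bell inequalities (Tsirelson, 1987).

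**Research gap:** We know of no earlier result giving the order of the gap between separate and joint explanations in a nonparametric sensitivity model with many groups. Nor do we know of a dimension-free description of the joint identified set.

## 3 Setup

**Notation:** For a measure $T$ and a Markov kernel $K$, write $TK=\int K(\cdot\mid u)\,T(du)$. Inequalities between measures hold on every event. The nuclear norm $\|\cdot\|_*$ is the sum of the singular values. We measure confounding on the increasing scale
$$\tau(\Gamma)=(\Gamma-1)^2/\Gamma,\qquad \Gamma\ge1 .$$

**Setting:** We use the Standard Fairness Model with a sensitive attribute $A\in[k]$, a covariate $Z$ with finitely many values, and a mediator $M$ in a standard Borel space. The mediator may be continuous or multivariate. Let $\pi_b(z)=P(b\mid z)>0$, and let $P_a^z$ be the law of $M$ given $A=a,Z=z$.

The unobserved confounder of $A$ and $M$ is $U=U_{\rm IE}$. Potential mediators have the form $M_a=g(a,Z,U,\varepsilon)$, with $\varepsilon$ independent of $(A,Z,U)$, and $M=M_A$. As in Section 5 of Schröder et al., the outcome of interest is a prediction $f(A,Z,M)\in[0,1]$. An *instance* consists of $f$ and the law of $(A,Z,M)$.

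**Path-specific effects:** The indirect and spurious effects are
$$\mathrm{IE}_{ab}=\mathbb E[f(a,Z,M_b)-f(a,Z,M_a)\mid A=b],$$
$$\mathrm{SE}_{ab}=\mathbb E[f(a,Z,M_a)\mid A=b]-\mathbb E[f(a,Z,M)\mid A=a].$$
Since $f$ is known, the direct effects $\mathbb E[f(a,Z,M)-f(b,Z,M)\mid A=b]$ and the sums $\mathrm{IE}_{ab}+\mathrm{SE}_{ab}$ are identified. All uncertainty therefore lies in the $k\times k$ table $\mathrm{IE}$.

Let $Q^z_{ab}$ be the law of $M_a$ given $A=b,Z=z$. Then $\mathrm{IE}=N-B$, where the *naïve table* $N$ and the *bias* $B$ are
$$N_{ab}=\sum_zP(z\mid b)\int f(a,z,\cdot)\,d(P_b^z-P_a^z),\qquad B_{ab}=\sum_zP(z\mid b)\int f(a,z,\cdot)\,d(Q_{ab}^z-P_a^z). \tag{1}$$

**Our aim:** We want to know how much confounding is needed for the whole table $\mathrm{IE}$ to vanish.

## 4 Joint bounds for causal fairness under unobserved confounding

We proceed in two steps. Step 1 builds one confounder that can imitate all weaker confounders. Step 2 uses it to compare pairwise and joint explanations. We then describe the identified set itself.

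### 4.1 Setting: The sensitivity model with $k$ groups

Fix $z$ and drop it from the notation. For probability measures $T_1,\dots,T_k$, put
$$\bar T=\sum_b\pi_bT_b,\qquad L_b=\frac{dT_b}{d\bar T},\qquad T_{-b}=\frac{1}{1-\pi_b}\sum_{c\ne b}\pi_cT_c .$$

**Definition 1 (GMSM).** The family $(T_b)$ is *$\Gamma$-admissible* if, for all $b$,
$$\frac1{\pi_b+\Gamma(1-\pi_b)}\le L_b\le\frac1{\pi_b+\Gamma^{-1}(1-\pi_b)},\qquad\text{equivalently}\qquad \Gamma^{-1}T_b\le T_{-b}\le\Gamma T_b. \tag{2}$$
A structural causal model (SCM) is *compatible at strength $\Gamma$* if it reproduces the observed law and, for each $z$, the laws of $U$ given $(Z,A)=(z,b)$ form a $\Gamma$-admissible family.

This is the weighted GMSM of Frauen et al. (2023) with weight $P(a\mid z)$, which Schröder et al. adopt. Their displayed upper limit has $\Gamma^{-1}$ in place of the coefficient $1-\Gamma^{-1}$; we follow the original definition.

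**Definition 2.** Let $\mathcal I(\Gamma)$ be the set of tables $\mathrm{IE}$ of all SCMs compatible at strength $\Gamma$. Let $\mathrm{Box}(\Gamma)$ be the product of its coordinate projections, that is, of the sharp pairwise intervals. Set
$$\Gamma_{\rm pair}=\inf\{\Gamma:0\in\mathrm{Box}(\Gamma)\},\qquad \Gamma_{\rm joint}=\inf\{\Gamma:0\in\mathcal I(\Gamma)\}.$$

### 4.2 A universal confounder (Step 1)

**Lemma 1.** *Laws $(Q^z_{ab})$ arise from an SCM compatible at strength $\Gamma$ if and only if, for each $z$, there are a $\Gamma$-admissible family $(T_b)$ and kernels $K_1,\dots,K_k$ with*
$$Q^z_{ab}=T_bK_a,\qquad Q^z_{aa}=P^z_a .$$
*The set of such arrays is convex. A single row $(Q^z_{ab})_b$ with $Q^z_{aa}=P_a^z$ is attainable if and only if it is itself $\Gamma$-admissible.*

*Proof.* See Supplement A.1. ∎

For finite $M$, each pairwise bound is thus a small linear program. The joint problem differs because all rows must use the same family $(T_b)$. The next lemma supplies such a family.

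**Lemma 2 (Universal confounder).** *For every $k\ge2$ and $R>1$, there are probability measures $T_1,\dots,T_k$ on a finite set and a number $\Lambda\ge1$ with these properties.*

1. *$T_b\le\Lambda T_c$ for all $b,c$, and $\tau(\Lambda)\le80k(R-R^{-1})^2$.*
2. *Whenever probability measures $P,Q_1,\dots,Q_k$ satisfy $R^{-1}P\le Q_b\le RP$, there is a kernel $K$ with $Q_b=T_bK$ for all $b$.*

*Proof.* See Supplement A.2. The confounder reports a random sign attached to the group, with noise. Majority decoding gives a bounded unbiased estimate of $dQ_b/dP$, which we center to obtain an exact kernel. ∎

### 4.3 Pairwise versus joint explanations (Step 2)

**Theorem 1 (Strength of a joint explanation).** *Let $\Gamma>1$.*

*(a) For every instance, $\mathrm{Box}(\Gamma)\subseteq\mathcal I(\Lambda)$ whenever $\tau(\Lambda)\ge80\,k\,\tau(\Gamma^4)$.*

*(b) There is an absolute constant $c>0$ such that, for every $k\ge8$, some instance satisfies*
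$$0\in\mathrm{Box}(\Gamma)\qquad\text{and}\qquad \tau(\Gamma_{\rm joint})\ge c\,k\,\tau(\Gamma^4).$$
*This instance has no covariates, binary predictions and full mediator overlap. Its groups have equal size when $\Gamma\le k$.*

*Proof.* See Supplements A.2 and A.3. Part (a) applies Lemma 2 to each row. Part (b) arranges the disparities in a Hadamard pattern, so that a confounder explaining all of them must carry much information about the group. ∎

Let $G_k(\Gamma)$ be the supremum of $\Gamma_{\rm joint}$ over instances with $k$ groups and $0\in\mathrm{Box}(\Gamma)$. We have $\Lambda-1\asymp\sqrt{\tau(\Lambda)}+\tau(\Lambda)$ and $\tau(\Gamma^4)\asymp\Gamma^2(\Gamma-1)^2$. Hence, uniformly over $k\ge8$ and $\Gamma>1$,
$$G_k(\Gamma)-1\;\asymp\;\sqrt k\,\Gamma(\Gamma-1)+k\,\Gamma^2(\Gamma-1)^2 .$$
In particular, for every fixed $\Gamma>1$, the required strength grows linearly in the number of groups.

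**Remark 1.** For $k=2$, we have $\mathrm{Box}(\Gamma)=\mathcal I(\Gamma)$, so a binary attribute shows no gap. This is the known two-arm phenomenon; Supplement A.2 includes the argument.

### 4.4 The shape of the identified set

Let $\sigma_a(z)$ be the standard deviation of $f(a,z,M)$ under $P_a^z$, and let $d_a(z)$ be its mean absolute deviation about a median. For a nonnegative array $\rho$, define
$$\mathcal E(\rho)=\Big\{\Big(\sum_zP(z\mid b)\,\rho_a(z)\,\langle x^z_a,\;y^z_b-y^z_a\rangle\Big)_{a,b}\;:\;\|x^z_a\|,\|y^z_b\|\le1\Big\},$$
where the vectors lie in any real Hilbert space. This is a symmetric compact convex set, parametrized by one $2k\times2k$ Gram matrix for each $z$.

**Theorem 2 (Joint identified set).** *For every instance and every $\Gamma\ge1$,*
$$N+\frac{\Gamma-1}{2K_G\Gamma}\,\mathcal E(d)\;\subseteq\;\mathcal I(\Gamma)\;\subseteq\;N+(\Gamma-1)\,\mathcal E(\sigma),$$
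*where $K_G<1.783$ is the real Grothendieck constant.*

*Proof.* See Supplement A.4. ∎

If $\sigma\le\kappa d$ entrywise, the two sets differ by a dilation of at most $3.6\,\kappa\Gamma$. This factor does not depend on the number of groups, their sizes or the covariates. For a classifier whose acceptance rates given $(a,z)$ lie in $[0.1,0.9]$, one can take $\kappa=3$.

**Proposition 1.** *Given a matrix $W$, it is NP-hard to approximate $\sup_{E\in\mathcal I(\Gamma)}\sum_{a,b}W_{ab}E_{ab}$ within a factor $3/2$. This holds for $\Gamma=1.01$, equal groups, no covariates, $f(a,m)=m$, and a mediator that is a fair coin in every group.*

*Proof.* See Supplement A.4. ∎

## 5 Auditing a prediction model with many groups

**Spectral condition:** The simplest audit needs only the naïve table and the covariate imbalance
$$\omega=\frac1k\sum_{b}\sum_z\frac{P(z\mid b)^2}{P(z)} .$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/k$, so that $N\Pi$ is $N$ with its rows centered.

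**Theorem 3 (Spectral condition).**

*(a) Every $E\in\mathcal I(\Gamma)$ satisfies $\|E-N\|_*\le k\sqrt{\omega\,\tau(\Gamma)}$. Hence $\tau(\Gamma_{\rm joint})\ge\|N\|_*^2/(\omega k^2)$.*

*(b) Without covariates, $\sqrt{\tau(\Gamma_{\rm joint})}\ge\frac2k\|N\Pi\|_*$.*

*(c) Without covariates, let $\hat N$ be the plug-in estimate from $n$ independent observations per group. With probability at least $1-\alpha$,*
$$\sqrt{\tau(\Gamma_{\rm joint})}\;\ge\;\frac2k\|\hat N\Pi\|_*-\sqrt{\frac kn}\Big(1+\sqrt{2\log(1/\alpha)}\Big).$$

*Proof.* See Supplement A.5. ∎

Thus confounding moves the average singular value of the table by at most $\sqrt{\omega\tau(\Gamma)}$. A table with entries of size $\epsilon$ can have an average singular value of order $\epsilon\sqrt k$, which pairwise intervals cannot detect.

**Semidefinite audit:** The number $\nu=\inf\{t\ge0:N\in t\,\mathcal E(\sigma)\}$ is the value of a semidefinite program.

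**Corollary 1.** *We have $\Gamma_{\rm joint}\ge1+\nu$. If $\sigma\le\kappa d$ and $2K_G\kappa\nu<1$, then also $\Gamma_{\rm joint}\le(1-2K_G\kappa\nu)^{-1}$. Without covariates,*
$$\nu\le2\sqrt{\operatorname{rank}N}\;(\Gamma_{\rm pair}-1).$$

*Proof.* See Supplement A.4. ∎

For weak confounding, bounded $\kappa$ and no covariates, a large gap therefore requires a naïve table of high rank. A predictor that ignores $A$, or uses it additively, has $\operatorname{rank}N\le2$. The gap comes from interactions between the attribute and the mediators.

## 6 Numerical illustration

**Instance:** We use an example that can be evaluated analytically. Take $k$ equal groups indexed by $\mathbb F_2^{\,p}$, and no covariates. The mediator consists of $k$ binary features, independent given the group. In group $b$, feature $a\neq0$ has mean $\frac12(1+\theta(-1)^{a\cdot b})$, and feature $0$ has mean $\frac12$. The predictor accepts a member of group $a$ when feature $a$ equals one.

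**Proposition 2.** *For $0<\theta<1$, this instance satisfies*
$$\Gamma_{\rm pair}\le1+\frac{k\theta}{(k-1)(1-\theta)},\qquad \tau(\Gamma_{\rm joint})\ge\frac{k^2\theta^2}{(k-1)(1-\theta^2)} .$$
*For $k=16$ and $\theta=1/7$, we have $\Gamma_{\rm pair}\le53/45<1.18$ and $\Gamma_{\rm joint}=9/5$.*

*Proof.* See Supplement A.3. ∎

**Results:** For each $k$, choose $\theta$ so that the first bound equals $1.5$. Every pairwise interval then contains zero at $\Gamma=1.5$, while the second bound gives the following.

| Number of groups $k$ | 2 | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|
| $\Gamma_{\rm joint}$ is at least | 1.50 | 1.90 | 2.53 | 3.66 | 5.76 | 9.83 |

## 7 Discussion

**Applicability:** The results allow arbitrary mediators and group sizes. They concern the claim that a predictor *could* be fair. A training constraint that limits each effect in its own worst case can still be imposed pair by pair.

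**Limitations:** We treat effects on a known predictor, for which confounding between $A$ and the label plays no role. The constants in Theorem 1 are far apart: our proof gives $c=2^{-24}$. Theorem 2 loosens for strong confounding and for rare decisions. We have not studied how often real audits produce tables of high rank.

**Conclusion:** With many groups, the strength at which every interval contains zero can greatly understate the confounding needed for fairness. Theorem 1 gives the worst-case size of this error, and Section 5 gives computable ways to detect it.

## References

- Ambainis, Leung, Mančinska & Ozols (2008). Quantum random access codes with shared randomness. arXiv:0810.2937.
- Basit, Latif & Wahed (2023). Sensitivity analysis of inverse probability weighting estimators of causal effects in observational studies with multivalued treatments. arXiv:2308.15986.
- Bekerman et al. (2026). Powerful multivariate sensitivity analysis via sample splitting in an observational study of the effects of poverty on cardiovascular disease risk factors. arXiv:2606.04416.
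- Briët, Regev & Saket (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*. arXiv:1412.4413.
- Dorn & Guo (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*.
- Duchi, Jordan & Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Edmonds, Nikolov & Ullman (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Fogarty & Small (2016). Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. *JASA*.
- Frauen, Melnychuk & Feuerriegel (2023). Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*.
- Kairouz, Oh & Viswanath (2016). Extremal mechanisms for local differential privacy. *JMLR*.
- Kang et al. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.
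- Kilbertus, Ball, Kusner, Weller & Silva (2019). The sensitivity of counterfactual fairness to unmeasured confounding. *UAI*.
- Krivine (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*.
- Linial, Mendelson, Schechtman & Shraibman (2007). Complexity measures of sign matrices. *Combinatorica*.
- Plečko & Bareinboim (2022). Causal fairness analysis. arXiv:2207.11385.
- Qi & Xiong (2026). The missing corner: When sharp causal bounds fail to compose. arXiv:2610.08197.
- Schröder, Frauen & Feuerriegel (2024). Causal fairness under unobserved confounding: A neural sensitivity framework. *ICLR*. arXiv:2311.18460.
- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Mathematica*.
- Tan (2006). A distributional approach for causal inference using propensity scores. *JASA*.
- Tsirelson (1987). Quantum analogues of the Bell inequalities. *Journal of Soviet Mathematics*.
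- Zhang & Bareinboim (2018). Fairness in decision-making: The causal explanation formula. *AAAI*.
- Zheng, D'Amour & Franks (2021). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.

## Supplement A: Proofs

### A.1 Background on admissible families

We use four consequences of (2).

**(F1)** Admissibility gives $\Gamma^{-1}\le L_b\le\Gamma$, and hence $T_b\le\Gamma^2T_c$. A variable $L\in[l,h]$ with mean one has variance at most $(h-1)(1-l)$, because $\mathbb E[(h-L)(L-l)]\ge0$. Therefore
$$\int(L_b-1)^2\,d\bar T\le\tau(\Gamma).$$
For equal groups, inserting the exact limits from (2) gives the better bound $(k-1)t/(1+t)$, where $t=\tau(\Gamma)(k-1)/k^2$.

**(F2)** If $T_b\le\Gamma T_c$ for all $b,c$, then $(T_b)$ is $\Gamma$-admissible for every $\pi$.

**(F3)** If $(T_b)$ is $\Gamma$-admissible, so is $(T_bK)$ for any kernel $K$.

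**(F4)** Suppose the groups are equal. Put $\beta=(\Gamma-1)(1-1/k)$ and $\theta_\Gamma=\beta/(1+\beta)$. If $y\in[-1,1]^k$ sums to zero, then the family $T_b(t)=(1+\theta_\Gamma y_bt)/2$ on $t\in\{\pm1\}$ is $\Gamma$-admissible.

To check (F4), note that $\bar T$ is uniform, so $|L_b-1|\le\theta_\Gamma$. The limits in (2) are $1-\theta_\Gamma$ and $1+\beta/(\Gamma-\beta)$, and $\Gamma-\beta=1+(\Gamma-1)/k\le1+\beta$.

**Proof of Lemma 1.** Given a compatible SCM, let $T_b$ be the law of $U$ given $(z,b)$, and let $K_a(\cdot\mid u)$ be the law of $g(a,z,u,\varepsilon)$. Independence of $\varepsilon$ gives $Q^z_{ab}=T_bK_a$. Consistency gives $Q^z_{aa}=P^z_a$.

Conversely, let $U=(U_z)_z$ have independent coordinates $U_z\sim\bar T^z$, independent of $Z$. Given $Z=z$ and $U$, draw $A=b$ with probability $\pi_b(z)L_b^z(U_z)$. Draw $M_a$ from $K_a^z(\cdot\mid U_z)$ using independent noise. The law of $U$ given $(z,b)$ has density $L^z_b(U_z)$ with respect to its marginal law. So (2) holds, and $M_a$ has conditional law $T^z_bK^z_a$. The other confounders can be constant, and a label can be drawn from its observed conditional law.

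For convexity, mix two families on a disjoint union, with weights that do not depend on $b$. The second form of (2) is preserved.

For a single row $a$, necessity follows from (F3). For sufficiency, take $T_b=Q^z_{ab}$, let $K_a$ be the identity, and let $K_{a'}\equiv P^z_{a'}$ for $a'\ne a$. ∎

### A.2 The upper bound

**Proof of Lemma 2.** Put $\delta=R-1$.

*Case 1: $\delta^2\le1/32$.* Set
$$n=\min\{k,\lfloor1/(32\delta^2)\rfloor\},\qquad \ell=\lceil k/n\rceil,\qquad\theta=\sqrt{8n}\,\delta\le\tfrac12 .$$
Assign the groups to distinct cells $(i(b),j(b))\in[\ell]\times[n]$.

The confounder is $u=(s,i,t)\in\{\pm1\}^n\times[\ell]\times\{\pm1\}$. Under $T_b$, the vector $s$ is uniform. With probability $\theta$, we set $(i,t)=(i(b),s_{j(b)})$. Otherwise $(i,t)$ is uniform and independent of $s$. Then $T_b\le\Lambda T_c$ with
$$\Lambda=1+\frac{2\ell\theta}{1-\theta}.$$

If $n=k$, then $\ell=1$ and $\tau(\Lambda)=4\theta^2/(1-\theta^2)\le43k\delta^2$. If $n<k$, then $n\ge1/(64\delta^2)$ and $\ell\le2k/n$, so $\tau(\Lambda)\le\Lambda-1\le2\ell\le256k\delta^2$. Since $R\le5/4$, we have $R-R^{-1}\ge1.8\,\delta$. Property 1 follows from $256/1.8^2<80$.

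Let $\varphi:[-1,1]^n\to[-1,1]$ be the multilinear extension of $s\mapsto\operatorname{sign}(s_1+\dots+s_n)$, with $\operatorname{sign}0=0$. Each of its linear coefficients equals
$$c_n=\tfrac1n\,\mathbb E|s_1+\dots+s_n|\ge(2n)^{-1/2},$$
by the Khinchin inequality with the constant of Szarek (1976). Orthogonality of the monomials in $s$ gives
$$\mathbb E_s\big[s_j\,\varphi(y_1s_1,\dots,y_ns_n)\big]=c_ny_j\qquad\text{for }y\in[-1,1]^n. \tag{3}$$

Now let $P,Q_1,\dots,Q_k$ be given. Write $dQ_b/dP=1+\delta\xi_b$, where $|\xi_b|\le1$ and $\int\xi_b\,dP=0$. Let $y_{ij}(m)=\xi_b(m)$ if group $b$ occupies cell $(i,j)$, and let $y_{ij}=0$ for empty cells. Define
$$\psi(m,u)=t\,\varphi\big(y_{i1}(m)s_1,\dots,y_{in}(m)s_n\big)\in[-1,1].$$
The uniform component of $T_b$ contributes zero to the mean of $\psi$. So (3) gives $\int\psi(m,u)\,T_b(du)=\theta c_n\xi_b(m)$. Set
$$K(dm\mid u)=\Big[1+\frac{\delta}{\theta c_n}\Big(\psi(m,u)-\int\psi(\cdot,u)\,dP\Big)\Big]P(dm).$$
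This has total mass one. It is nonnegative because $\delta/(\theta c_n)\le1/2$. By Fubini's theorem, $T_bK=(1+\delta\xi_b)P=Q_b$.

*Case 2: $\delta^2>1/32$.* Let $\theta=1-R^{-2}$, which is at least $1/4$. Under $T_b$, let $u=b$ with probability $\theta$, and let $u$ be uniform on $[k]$ otherwise. Then $\Lambda=1+k(R^2-1)$, and
$$\tau(\Lambda)\le k(R^2-1)=k(R-R^{-1})^2/\theta\le4k(R-R^{-1})^2 .$$
Put $\bar Q=\frac1k\sum_cQ_c$ and $K(\cdot\mid u)=(Q_u-R^{-2}\bar Q)/\theta$. This is a kernel because $\bar Q\le R^2Q_u$. Its average over $u$ is $\bar Q$, so $T_bK=\theta K(\cdot\mid b)+R^{-2}\bar Q=Q_b$. ∎

**Proof of Theorem 1(a).** Let $E\in\mathrm{Box}(\Gamma)$. For each $(a,b)$, choose a compatible SCM with $\mathrm{IE}_{ab}=E_{ab}$, and keep only its laws $Q_{ab}^z$. Lemma 1 and (F1) give
$$\Gamma^{-2}P^z_a\le Q^z_{ab}\le\Gamma^2P^z_a,\qquad Q^z_{aa}=P^z_a .$$
Apply Lemma 2 with $R=\Gamma^2$, for which $(R-R^{-1})^2=\tau(\Gamma^4)$. It provides one family $(T_b)$ and, for each $(a,z)$, a kernel with $T_bK_a^z=Q^z_{ab}$ for all $b$. By (F2) and Lemma 1, a single SCM compatible at strength $\Lambda$ has all these laws. By (1), its table is $E$. ∎

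**Proof of Remark 1.** For $k=2$, a pair $(Q_1,Q_2)$ is admissible exactly when $Q_1\le\Gamma Q_2$ and $Q_2\le\Gamma Q_1$. For $\Gamma>1$, let $T_b$ be the law on $\{1,2\}$ with $T_b(b)=\Gamma/(1+\Gamma)$. The kernel $K(\cdot\mid u)=(\Gamma Q_u-Q_{3-u})/(\Gamma-1)$ satisfies $T_bK=Q_b$. Use this admissible family for both rows. For $\Gamma=1$, both sets equal $\{N\}$. ∎

### A.3 The lower bounds

All instances here have the following form. There are no covariates. Given $A=b$, the mediator $M\in\{0,1\}^k$ has independent coordinates, and coordinate $a$ has mean $q_{ab}\in(0,1)$. The predictor $f(a,m)$ is coordinate $a$ of $m$.

**Lemma 3.** *In such an instance, a given collection of effects $\mathrm{IE}_{ab}$ can vanish simultaneously at strength $\Lambda$ if and only if there is a $\Lambda$-admissible family of laws for $X\in\{0,1\}^k$ with $T_b(X_a=1)=q_{ab}$, both for those pairs and for $a=b$.*

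*Proof.* Given an SCM, let $X_a$ be coordinate $a$ of $M_a$. The laws of $X$ are admissible by (F3), and $\mathrm{IE}_{ab}=q_{ab}-T_b(X_a=1)$. Conversely, take $U=X$. Let $K_a$ set coordinate $a$ to $X_a$ and draw the other coordinates independently as under $P_a$. Then apply Lemma 1. ∎

For effects in a single row $a$, it suffices to specify the laws of the bit $X_a$. Every other bit $X_{a'}$ can be independent noise with mean $q_{a'a'}$.

**The Hadamard instance.** Take equal groups. Let $n$ be the largest power of two with $n\le k$, and index $n$ of the groups by a vector space over $\mathbb F_2$. Put $H_{ab}=(-1)^{a\cdot b}$ if $a$ and $b$ are indexed and $a\ne0$, and $H_{ab}=0$ otherwise. Let $q_{ab}=(1+\theta H_{ab})/2$.

The rows of $H$ sum to zero. So, for $\theta=\theta_\Gamma$, (F4) and Lemma 3 give $0\in\mathrm{Box}(\Gamma)$.

Suppose $0\in\mathcal I(\Lambda)$, and take $(T_b)$ from Lemma 3. For each of the $n-1$ nonzero rows, put $h_a=\frac1n\sum_bH_{ab}(L_b-1)$. Then
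$$\theta=\frac1n\sum_bH_{ab}\int(2X_a-1)\,dT_b=\int(2X_a-1)\,h_a\,d\bar T\le\Big(\int h_a^2\,d\bar T\Big)^{1/2}.$$
Bessel's inequality gives $\sum_ah_a^2\le\frac1n\sum_{b\text{ indexed}}(L_b-1)^2$ pointwise. Therefore
$$(n-1)\theta^2\le\max_b\int(L_b-1)^2\,d\bar T. \tag{4}$$

**Proof of Proposition 2.** Here $n=k$. Solving $\theta_\Gamma=\theta$ for $\Gamma$ gives the first bound. By (4) and the equal-group bound in (F1), $\theta^2\le t/(1+t)$ with $t=\tau(\Lambda)(k-1)/k^2$. This rearranges to the second bound. For $k=16$ and $\theta=1/7$, it reads $\tau(\Lambda)\ge16/45=\tau(9/5)$.

To attain this value, let $D=\{v\in\mathbb F_2^4:v_1v_2+v_3v_4=1\}$. Then $|D|=6$. Moreover $\sum_{v\in D}(-1)^{a\cdot v}=2\epsilon_a$ with $\epsilon_a=\pm1$ for $a\ne0$, because $\sum_v(-1)^{v_1v_2+v_3v_4+a\cdot v}=\pm4$.

On $\mathbb F_2^4$, set $T_b(u)=3/28$ if $u+b\in D$, and $T_b(u)=1/28$ otherwise. Then $T_{-b}(u)=(1-T_b(u))/15$, so $T_b/T_{-b}\in\{9/5,5/9\}$. Define $2X_a-1=\epsilon_a(-1)^{a\cdot u}$ for $a\neq0$, and let $X_0$ be an independent fair coin. Under $T_b$, the mean of $2X_a-1$ is $(-1)^{a\cdot b}/7$ for $a\ne0$. By (F3) and Lemma 3, $0\in\mathcal I(9/5)$. ∎

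**Proof of Theorem 1(b) for $\Gamma\le16$.** Use the Hadamard instance with $\theta=\theta_\Gamma\ge(\Gamma-1)/(2\Gamma)$. We have $n-1\ge k/4$ and $\tau(\Gamma^4)\le16\Gamma^2(\Gamma-1)^2$. So (4) and (F1) give
$$\tau(\Gamma_{\rm joint})\ge\frac{k(\Gamma-1)^2}{16\Gamma^2}\ge\frac{k\,\tau(\Gamma^4)}{256\,\Gamma^4}\ge2^{-24}\,k\,\tau(\Gamma^4).\qquad∎$$

**Proof of Theorem 1(b) for $\Gamma>16$.**

*The instance.* Let $s$ be the largest power of two with $s\le k/4$, so $s\ge2$ and $s>k/8$. Choose disjoint sets of groups $J$ and $C$, each indexed by the $2s-1$ nonzero vectors of the same space over $\mathbb F_2$. Give each of these groups probability $\min\{1/k,1/\Gamma\}$. At least two groups remain, and they share the remaining probability equally. Thus all $\pi_b\le1/2$, and the groups are equal if $\Gamma\le k$.

For $b\in C$, let $S_b=\{a\in J:a\cdot b=1\}$. Then $|S_b|=s$, and $|S_b\cap S_c|=s/2$ for distinct $b,c\in C$. Put
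$$\lambda=\Gamma/4,\qquad q_+=7/8,\qquad q_0=q_+/\lambda^2,\qquad q_-=q_+/\lambda^4 .$$
For $a\in J$, set $q_{aa}=q_0$. Set $q_{ab}=q_+$ if $b\in C$ and $a\in S_b$, and $q_{ab}=q_-$ for all other $b$. Rows $a\notin J$ are constant and equal to $1/2$, so they need no confounding.

*Each effect can vanish at strength $\Gamma$.* Fix $a\in J$ and $b\ne a$. The numbers $q_{aa}$ and $q_{ab}$ equal $r\lambda$ and $r/\lambda$ in some order, for some $r$. Call the corresponding groups $h$ and $l$. Then $h\in J\cup C$, so $\pi_h\le1/\Gamma$.

Let $X_a$ have mean $r\lambda$ in group $h$, mean $r/\lambda$ in group $l$, and mean $r$ in all other groups. We check (2) on the event $X_a=1$.

- For $c\notin\{h,l\}$, we have $T_c=r$ and $T_{-c}\in[r/\lambda,r\lambda]$.
- For $h$, we have $T_h=r\lambda$ and $T_{-h}\in[r/4,r]$, since $1-\pi_h-\pi_l\ge1/4$.
- For $l$, we have $T_l=r/\lambda$ and $r\le T_{-l}\le r+2\pi_hr\lambda\le2r$.

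All ratios lie in $[1/\Gamma,\Gamma]$. On the event $X_a=0$, all probabilities lie in $[1/8,1]$, so (2) holds there too. Hence $0\in\mathrm{Box}(\Gamma)$.

*A joint explanation must be much stronger.* Suppose $0\in\mathcal I(\Lambda)$, and take $(T_b)$ from Lemma 3. For $b\in C$, let $E_b$ be the event that at most $s/4$ of the bits $X_a$ with $a\in S_b$ are zero. Under $T_b$, the expected number of such zeros is $s/8$. Markov's inequality gives $T_b(E_b)\ge1/2$.

For any group $c$, let $V_c$ count the indices $a\in J$ with $q_{ac}=q_-$ and $X_a=1$. Its mean under $T_c$ is at most $2sq_-$. For $b\in C\setminus\{c\}$, at most $s/2$ indices $a\in S_b$ have $q_{ac}\ne q_-$. Indeed, their number is $s/2$ if $c\in C$, at most one if $c\in J$, and zero otherwise. So $E_b$ implies $V_c\ge s/4$, and Markov's inequality gives
$$T_c\Big(\bigcup_{b\in C\setminus\{c\}}E_b\Big)\le8q_- . \tag{5}$$

The events $F_b=E_b\setminus\bigcup_{b'\ne b}E_{b'}$ are disjoint. By (5), $T_b(F_b)\ge1/2-8q_-\ge1/4$. Admissibility gives $T_b(F_b)\le2\Lambda\sum_{c\ne b}\pi_cT_c(F_b)$. Summing over $b\in C$ and using (5) again,
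$$\frac{2s-1}{4}\le2\Lambda\sum_c\pi_c\sum_{b\in C\setminus\{c\}}T_c(F_b)\le16\Lambda q_- .$$
Hence $\Lambda\ge2^{-17}k\Gamma^4\ge4$. It follows that $\tau(\Lambda)\ge\Lambda/2\ge2^{-18}k\,\tau(\Gamma^4)$. ∎

### A.4 The identified set

We use three published results.

- **Grothendieck's inequality** (with the bound of Krivine, 1979). If $\|x_a\|,\|y_b\|\le1$, then the matrix $(\langle x_a,y_b\rangle)$ lies in $K_G\operatorname{conv}\{xy^\top:x,y\in\{\pm1\}^k\}$, and $K_G<1.783$.
- **Hardness** (Briët et al., 2017, Theorem 1.3, in its equivalent matrix form). The norm $\|C\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^n}x^\top Cy$ is NP-hard to approximate within any constant factor smaller than $\pi/2$.
- **Rank bound** (from John's theorem; Linial et al., 2007). A matrix of rank $r$ with entries in $[-1,1]$ can be written as $(\sqrt r\,\langle x_a,y_b\rangle)$ with $\|x_a\|,\|y_b\|\le1$.

**Proof of Theorem 2.** By Lemma 1, the strata can be chosen independently. By (1) and the symmetry of $\mathcal E$, it suffices to prove both inclusions for the bias within one stratum. We drop $z$.

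*Outer inclusion.* Put $x_a(u)=\int f(a,m)\,K_a(dm\mid u)-\int f(a,\cdot)\,dP_a$ and $y_b=L_b-1$. In $L^2(\bar T)$,
$$B_{ab}=\int x_a\,d(T_b-T_a)=\langle x_a,y_b-y_a\rangle .$$
Jensen's inequality gives $\int x_a^2\,dT_a\le\sigma_a^2$. Since $\bar T\le\Gamma T_a$, we get $\|x_a\|\le\sqrt\Gamma\,\sigma_a$. By (F1), $\|y_b\|\le\sqrt{\tau(\Gamma)}$. The inclusion follows from $\sqrt{\Gamma\tau(\Gamma)}=\Gamma-1$.

*Inner inclusion.* Let $g_a(m)$ equal $1$ where $f(a,m)$ exceeds a fixed median under $P_a$, and $-1$ where it is below that median. On the set of ties, choose a constant in $[-1,1]$ so that $\int g_a\,dP_a=0$. The definition of a median makes this possible. Then $\int f(a,\cdot)\,g_a\,dP_a=d_a$.

For $x,y\in\{\pm1\}^k$ and $0\le\theta<1$, define on $t\in\{\pm1\}$
$$T_b(t)=\frac{1+\theta y_bt}2,\qquad K_a(dm\mid t)=\Big[1+x_a\,g_a(m)\,\frac{t-\theta y_a}{1+\theta}\Big]P_a(dm).$$
Each $K_a$ is a Markov kernel, $T_aK_a=P_a$, and the resulting bias is
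$$B_{ab}=\frac{\theta}{1+\theta}\,d_a\,x_a(y_b-y_a). \tag{6}$$
For $\theta=(\Gamma-1)/(\Gamma+1)$, the family is admissible by (F2), and $\theta/(1+\theta)=(\Gamma-1)/(2\Gamma)$. By Lemma 1, all convex combinations of the matrices (6) are attainable. Now apply Grothendieck's inequality, followed by the linear map $C\mapsto(d_a(C_{ab}-C_{aa}))_{a,b}$. ∎

**Proof of Proposition 1.** Let $C$ be an $n\times n$ matrix, padded with zeros so that $n\ge50$. Put $k=2n$ and
$$W=\begin{pmatrix}C&-C\\0&0\end{pmatrix}.$$
Its rows sum to zero, and $\|W\|_{\infty\to1}=2\|C\|_{\infty\to1}$. In this instance $N=0$ and $d_a=1/2$. Let $v$ be the supremum in the statement.

In the notation of the outer inclusion, $\sum W_{ab}B_{ab}=\int\sum W_{ab}x_ay_b\,d\bar T$. Here $|x_a|\le1/2$ and $|y_b|\le\Gamma-1$ pointwise. Hence $v\le(\Gamma-1)\|C\|_{\infty\to1}$.

Let $x',y'$ attain $\|C\|_{\infty\to1}$. Use (6) with $x=(-x',\mathbf 1)$, $y=(y',-y')$ and $\theta=\theta_\Gamma$, which is admissible by (F4). This gives
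$$v\ge\frac{\beta}{1+2\beta}\|C\|_{\infty\to1}\ge0.97\,(\Gamma-1)\|C\|_{\infty\to1}.$$
Since $1.5/0.97<\pi/2$, the hardness result applies. ∎

**Proof of Corollary 1.** If $0\in\mathcal I(\Gamma)$, the outer inclusion gives $\nu\le\Gamma-1$. Conversely, $-N\in\nu\,\mathcal E(\sigma)\subseteq\kappa\nu\,\mathcal E(d)$. So the inner inclusion gives $0\in\mathcal I(\Gamma)$ once $1-1/\Gamma\ge2K_G\kappa\nu$.

Now suppose there are no covariates and $0\in\mathrm{Box}(\Gamma)$ for some $\Gamma>1$. The outer inclusion gives $|N_{ab}|\le2(\Gamma-1)\sigma_a$. Apply the rank bound to the matrix $N_{ab}/(2(\Gamma-1)\sigma_a)$, with rows set to zero where $\sigma_a=0$. Its diagonal vanishes, so $\langle x_a,y_b\rangle=\langle x_a,y_b-y_a\rangle$. Thus $\nu\le2\sqrt{\operatorname{rank}N}\,(\Gamma-1)$. Let $\Gamma$ decrease to $\Gamma_{\rm pair}$. ∎

### A.5 The spectral condition

**Proof of Theorem 3.** For vectors in a Hilbert space, Hölder's inequality for Schatten norms gives
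$$\big\|(\langle x_a,y_b\rangle)_{a,b}\big\|_*\le\Big(\sum_a\|x_a\|^2\Big)^{1/2}\Big(\sum_b\|y_b\|^2\Big)^{1/2}. \tag{7}$$

(a) Work in $L^2$ of the law of $(Z,U)$. Put
$$x_a=\int f(a,Z,m)\,K_a^Z(dm\mid U)-\tfrac12,\qquad y_b=L^Z_b(U)-1,\qquad w_b=\frac{P(Z\mid b)}{P(Z)}.$$
Then (1) reads
$$B_{ab}=\langle x_a,w_by_b\rangle-\langle x_ay_a,w_b\rangle. \tag{8}$$
We have $|x_a|\le1/2$, $\mathbb E[y_b^2\mid Z]\le\tau(\Gamma)$ and $\sum_b\|w_b\|^2=k\omega$. By (7), each of the two matrices in (8) has nuclear norm at most $\frac k2\sqrt{\omega\tau(\Gamma)}$.

(b) Without covariates, $w_b=1$ and $\omega=1$. The second matrix in (8) is then constant along each row, so multiplication by $\Pi$ removes it. Thus $\|B\Pi\|_*\le\frac k2\sqrt{\tau(\Gamma)}$. If $\mathrm{IE}=0$, then $B=N$.

(c) Let $\Phi_{ab}=\mathbb E[f(a,M)\mid A=b]$, and let $\hat\Phi$ be its sample version. Then $N\Pi=\Phi\Pi$ and $\hat N\Pi=\hat\Phi\Pi$. Hence
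$$\|(\hat N-N)\Pi\|_*\le\sqrt k\,\|\hat\Phi-\Phi\|_F .$$
Each entry of $\hat\Phi$ has variance at most $1/(4n)$, so $\mathbb E\|\hat\Phi-\Phi\|_F\le k/(2\sqrt n)$. Changing one of the $kn$ observations changes this norm by at most $\sqrt k/n$. By McDiarmid's inequality, with probability at least $1-\alpha$,
$$\|\hat\Phi-\Phi\|_F\le\frac{k}{2\sqrt n}\Big(1+\sqrt{2\log(1/\alpha)}\Big).$$
Combining this with (b) and the triangle inequality proves the claim. ∎
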